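\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{summary}{Summary of Main Results}

\title{Approximate Birkhoff Theorems for the Entanglement Rank Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly restricted min-entropy of George and Chitambar is an optimization over the bistochastic channels whose Choi operators lie in a given cone. For the cone of Schmidt number at most $k$, the simplest such channels are the rotated pinchings: a projective measurement with projectors of rank at most $k$, followed by a unitary. We determine, up to universal constants, how much is lost by keeping only mixtures of these. Every bistochastic channel on $\C^d$ of Schmidt number at most $k$ is dominated, in the completely positive order, by $O(\min\{k,d/k,\ln 2d\})$ times such a mixture, and this order is optimal for all $1\le k\le d$. A dimension-free Birkhoff theorem therefore holds only near the separable cone and near the positive semidefinite cone. If projectors of rank up to $m$ are allowed, where $k\le m\le d$, the optimal factor has order $\min\{k,\,d/m,\,\ln(2kd/m)\}$. If unitality is dropped and the unitary may depend on the outcome, it has order $\ln 2k$, whatever $m$ and $d$ are. The main tool is a sequential rounding scheme, which loses a factor of at most $28$ on any bistochastic channel whose Kraus operators are multiples of partial isometries of rank at most $m$.
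\end{abstract}

\section{Introduction}

One-shot entropies owe much of their usefulness to being optimizations over physical processes. The conditional min-entropy, for example, measures how well a quantum channel can align a bipartite state with a maximally entangled one. Restricting the channel gives a new entropy, and comparing the two shows what the excluded channels were contributing.

George and Chitambar \cite{GC} developed this idea by requiring the Choi operator of the channel to lie in a cone. Their central examples are the entanglement rank cones $\Ent_k$, which run from the separable cone at $k=1$ to the positive semidefinite cone at $k=d$. To characterize noisy pre-processing, they also required the channel to be bistochastic, and called the result the \emph{doubly restricted min-entropy}. In a separate discussion of coherence, they observed that the Schmidt number of a physically incoherent operation is the largest rank of the projectors it measures.

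Together these suggest a question. Classically, Birkhoff's theorem \cite{Birkhoff} says that a bistochastic map is a mixture of permutations, so an optimization over noisy maps is attained by a relabelling. The evident way to build a bistochastic quantum channel of Schmidt number at most $k$ is to measure projectors of rank at most $k$, forget the outcome, and apply a unitary. We call this a \emph{rotated pinching}. \emph{How close do rotated pinchings come to attaining the doubly restricted min-entropy of $\Ent_k$?}

At $k=d$ the answer is known. Birkhoff's theorem fails for quantum channels \cite{LS}, but the noncommutative little Grothendieck inequality shows that unitaries lose at most a factor of $2$ \cite{Pisier78,Haagerup}. One might expect a bounded loss on every cone, or at least a loss that is monotone in $k$. Neither is the case. The loss is bounded at $k=1$, grows linearly until $k$ is about $\ln d$, stays at order $\ln d$ until $k$ is about $d/\ln d$, and then decays as $d/k$. The separable and positive semidefinite cones, which \cite{GC} singles out for information-theoretic reasons, are thus also distinguished by the geometry of their channels.

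\begin{summary}
Let $1\le k\le m\le d$. The symbol $\asymp$ means equality up to universal constant factors.
\begin{enumerate}
\item Let $\Gamma(d,k,m)$ be the least factor by which mixtures of rotated pinchings, with projectors of rank at most $m$, dominate every bistochastic channel on $\C^d$ of Schmidt number at most $k$. With $b=d/m$,
\[
\Gamma(d,k,m)\asymp\min\{k,\ b,\ \ln(2kb)\}\qquad\text{(Theorem \ref{thm:main}).}
\]
\begin{itemize}
\item For $m=k$ this is $\min\{k,d/k,\ln 2d\}$.
\item For bistochastic entanglement-breaking channels, $\Gamma(d,1,1)<9.3$ in every dimension.
\end{itemize}
\item If the Kraus operators of a bistochastic channel are multiples of partial isometries of rank at most $m$, a factor of $28$ suffices for all $m$ and $d$ (Theorem \ref{thm:flat}). Any unbounded loss is therefore caused by unequal singular values.
\item If the channel need not be unital, and the unitary may depend on the measurement outcome, the least factor is $\asymp\ln 2k$ (Theorem \ref{thm:onesided}). This is the case relevant to the ordinary cone-restricted min-entropy.
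\end{enumerate}
\end{summary}

\section{Notation \& Background}

Throughout, $A\cong B\cong\C^d$, and logarithms are natural unless a base is shown. We write $K^*$ for the adjoint, $\langle X,Y\rangle=\Tr X^*Y$ for the inner product, and $\|\cdot\|_p$ for Schatten norms of operators and $\ell_p$ norms of vectors. A map $\Xi$ with Kraus operators $K_i:A\to B$ has Choi operator $J_\Xi=\sum_i\vect(K_i)\vect(K_i)^*$. We say that $C\Lambda$ \emph{dominates} $\Xi$ if $C\Lambda-\Xi$ is completely positive, that is, if $J_\Xi\le CJ_\Lambda$.

\subsection{Entanglement Rank Cones and Their Min-Entropies}

The cone $\Ent_k$ consists of the finite sums of operators $\vect(K)\vect(K)^*$ with $\rank K\le k$. A channel has \emph{Schmidt number at most $k$} if its Choi operator lies in $\Ent_k$. Equivalently, it has Kraus operators of rank at most $k$ \cite{SSZ}. Let $\cC_k$ be the compact convex set of these channels, and let $\cB_k$ be the subset of those that are also unital, that is, bistochastic. For $P\in\Pos(A\otimes B)$, the two entropies of \cite{GC} that concern us are given by
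\begin{align}
\beta_k&:=\max_{\Xi\in\cB_k}\langle P,J_\Xi\rangle=\exp\big(-H^{\Ent_k,\uparrow}_{\min}(A|B)_P\big),\label{eq:beta}\\
\gamma_k&:=\max_{\Xi\in\cC_k}\langle P,J_\Xi\rangle=\exp\big(-H^{\Ent_k}_{\min}(B|A)_P\big).\label{eq:gamma}
\end{align}
The first is the doubly restricted min-entropy. We usually encode $P$ in the linear map $T(K)=P^{1/2}\vect(K)$, so that
\[
\langle P,J_\Xi\rangle=\sum_i\|T(K_i)\|^2 .
\]
Every linear map $T$ from operators to a Hilbert space arises in this way, up to an isometry.

Call a finite family $\{K_i\}$ \emph{substochastic} if $\sum_iK_i^*K_i\le I$ and $\sum_iK_iK_i^*\le I$. The two deficits have a common trace $t$. If $t>0$, write them spectrally as $\sum_x p_x|e_x\rangle\langle e_x|$ and $\sum_y q_y|f_y\rangle\langle f_y|$. Adding the operators $\sqrt{p_xq_y/t}\,|f_y\rangle\langle e_x|$ then makes the family bistochastic. We call this \emph{completing} the family. It adds only operators of rank one, so $\beta_k$ is also the maximum of $\sum_i\|T(K_i)\|^2$ over substochastic families with ranks at most $k$. In the same way, the condition $\sum_iK_i^*K_i\le I$ suffices in the definition of $\gamma_k$.

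\subsection{The Little Grothendieck Inequality}

We use one deep result, due to Pisier \cite{Pisier78} and, with this constant, to Haagerup \cite{Haagerup}. See also \cite[Section 8]{Pisier12}.

\begin{proposition}\label{prop:GT}
Let $T$ be a linear map from the $d\times d$ complex matrices to a Hilbert space. For every substochastic family $\{K_i\}$,
\[
\sum_i\|T(K_i)\|^2\le 2\max_{U\text{ unitary}}\|T(U)\|^2 .
\]
\end{proposition}

\section{The Birkhoff Constants of a Cone}

\subsection{Definitions and the Dual Form}

\begin{definition}
A \emph{measure-and-rotate channel of block size $m$} is a channel
\[
\Lambda(X)=\sum_jU_j\Pi_jX\Pi_jU_j^*,
\]
where the $\Pi_j$ are mutually orthogonal projectors of rank at most $m$ that sum to $I$, and the $U_j$ are unitaries. It is a \emph{rotated pinching} if all the $U_j$ are equal. We write $\cF_m$ and $\cR_m$ for the convex hulls of these two classes, respectively.
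\end{definition}

The sets $\cF_m\subseteq\cC_m$ and $\cR_m\subseteq\cB_m$ are compact, increase with $m$, and contain the completely depolarizing channel. Measure-and-rotate channels have the Kraus form of the physically incoherent operations \cite{CG}, with no preferred basis imposed. The set $\cR_d$ consists of the mixed unitary channels, since a pinching is itself a mixture of unitaries. In parallel with \eqref{eq:beta} and \eqref{eq:gamma}, put
\[
\mu_m:=\max_{\Lambda\in\cR_m}\langle P,J_\Lambda\rangle,\qquad
\nu_m:=\max_{\Lambda\in\cF_m}\langle P,J_\Lambda\rangle .
\]

\begin{definition}
The \emph{Birkhoff constant} $\Gamma(d,k,m)$ is the least $C$ such that every $\Xi\in\cB_k$ is dominated by $C\Lambda$ for some $\Lambda\in\cR_m$. The constant $\Gamma'(d,k,m)$ is defined in the same way with $\cC_k$ and $\cF_m$.
\end{definition}

For $C>1$, domination says that $\Lambda=\frac1C\Xi+(1-\frac1C)\Xi'$ for some channel $\Xi'$. An exact Birkhoff theorem would be the statement $\Gamma=1$. The same constants measure the worst-case gap between the entropies.

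\begin{proposition}\label{prop:dual}
With suprema over nonzero $P\in\Pos(A\otimes B)$,
\[
\Gamma(d,k,m)=\sup_P\frac{\beta_k}{\mu_m},\qquad \Gamma'(d,k,m)=\sup_P\frac{\gamma_k}{\nu_m}.
\]
\end{proposition}

\begin{proof}
If $J_\Xi\le CJ_\Lambda$ with $\Lambda\in\cR_m$, then $\langle P,J_\Xi\rangle\le C\mu_m$. Conversely, the set $\{CJ_\Lambda-Z:\Lambda\in\cR_m,\ Z\ge0\}$ is closed and convex. If $J_\Xi$ lies outside it, some Hermitian $P$ strictly separates $J_\Xi$ from it. This $P$ is positive semidefinite, because $\langle P,\cdot\rangle$ is bounded above on the set. Hence $\langle P,J_\Xi\rangle>C\mu_m$. The proof for $\Gamma'$ is the same.
\end{proof}

\subsection{Other Approximate Birkhoff Theorems}

The closest earlier result is Proposition \ref{prop:GT}, which in our notation says $\Gamma(d,k,d)\le2$. Its constant is optimal at $k=d$ as $d\to\infty$ \cite{HI}, and its algorithmic side is treated in \cite{NRV,BRS}. It gives no control on the Schmidt number of the approximating channel. The exact Birkhoff property fails for $d\ge3$ \cite{LS}, and is not restored by taking tensor powers \cite{HM}.

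At the other end, Kotowski and Oszmaniec \cite{KO} used the solution of the Kadison--Singer problem \cite{MSS} to show that every POVM can be simulated by projective measurements after depolarizing noise of a dimension-independent strength. This implies that $\Gamma'(d,1,1)$ is bounded. Their conclusion is stronger than domination, but it concerns measurements and has no unitality constraint. Our argument for that case is elementary and gives a small explicit constant. Randomized simulation of channels with a small ancilla is studied in \cite{KK}, where the resource is the ancilla dimension. Decompositions into dephasing-type channels, for certain unital channels near a conditional expectation, appear in \cite{BDS}. We know of no earlier determination of either constant on the intermediate cones.

Several ingredients of our proofs are borrowed. The rounding scheme resembles random-order contention resolution \cite{LeeSingla} and sequential decoding \cite{GLM}. Writing an operator as an integral of partial isometries goes back to Connes \cite{Connes}. One of our two families of examples has a spectrum modelled on the embezzling state \cite{vDH}, and the appendix proves a simple form of Talagrand's two-level deviation bound \cite{Talagrand}.

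\section{Flat Kraus Operators Can Be Rounded at Constant Cost}

Call an operator \emph{flat} if it is a multiple of a partial isometry. In this section we round a bistochastic channel with flat Kraus operators to a rotated pinching. The idea has three steps.
\begin{enumerate}
\item Draw Kraus operators at random. Their supports overlap, and so do their ranges.
\item Let each operator act only on what the earlier ones have left, on both the input and the output side.
\item Choose the attenuation with a random phase, so that on average the two sides together only multiply each operator by a scalar.
\end{enumerate}
The operators obtained in this way factor through contractions. We first show that such a factorization is enough.

\begin{lemma}\label{lem:pack}
Let $X_j:A\to\C^{\rho_j}$ and $Y_j:B\to\C^{\rho_j}$, where $1\le\rho_j\le m\le d$ and $\sum_jX_j^*X_j\le I$. Put $\rho=\sum_j\rho_j$. Let $n=1$ if $\rho\le d$, and $n=1+2\rho/d$ otherwise.
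\begin{enumerate}
\item If $\sum_jY_j^*Y_j\le I$, then $\sum_j\|T(Y_j^*X_j)\|^2\le n\mu_m$.
\item If every $Y_j^*$ is an isometry, then $\sum_j\|T(Y_j^*X_j)\|^2\le n\nu_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\rho\le d$. Identify the spaces $\C^{\rho_j}$ with orthogonal subspaces of $\C^d$, with projectors $\Pi_j$. Stacking the $X_j$ gives a $d\times d$ contraction $X$ with $X_j=\Pi_jX$.

In case 1, the $Y_j$ likewise form a contraction $Y$, and the sum is $\sum_j\|T(Y^*\Pi_jX)\|^2$. This is convex in each of $X$ and $Y$ separately, and every contraction is a mixture of unitaries. We may therefore replace $X$ and $Y$ by unitaries without decreasing the sum. Then $Y^*\Pi_jX=(Y^*X)(X^*\Pi_jX)$. After adding rank-one projectors to complete the measurement, these are Kraus operators of a rotated pinching. In case 2, replace only $X$ by a unitary and extend each $Y_j^*$ to a unitary.

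For general $\rho$, place the indices into groups in order, starting a new group whenever the total size of the current one would exceed $d$. Any two consecutive groups have total size greater than $d$, so there are at most $1+2\rho/d$ groups. Apply the first part to each group.
\end{proof}

We use the constant
\[
\kappa:=\frac{8}{1-e^{-2}}<9.3,\qquad\text{for which}\quad 3\kappa<28,
\]
and the estimate
\begin{equation}\label{eq:geom}
\frac1d\sum_{j=0}^{d-1}\Big(1-\frac1d\Big)^{2j}=\frac{1-(1-1/d)^{2d}}{2-1/d}\ge\frac{1-e^{-2}}2 .
\end{equation}

\begin{theorem}\label{thm:flat}
Let $\{\sqrt{w_a}\,V_a\}$ be a substochastic family in which each $V_a$ is a nonzero partial isometry of rank at most $m$. Then, for every $T$,
\[
\sum_aw_a\|T(V_a)\|^2\le3\kappa\,\mu_m .
\]
Equivalently, the map with these Kraus operators is dominated by $3\kappa\Lambda$ for some $\Lambda\in\cR_m$. For $m=1$, the factor $3\kappa$ can be replaced by $\kappa$.
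\end{theorem}

\begin{proof}
Operators of rank one are flat, so we may complete the family and assume that it is bistochastic. Taking traces gives $\sum_aw_a\rank V_a=d$, and hence $\sum_aw_a\le d$.

Draw independent operators $W_1,\dots,W_d$, each equal to $V_a$ with probability $w_a/d$ and to $0$ with the remaining probability. The projectors $E_j=W_j^*W_j$ and $F_j=W_jW_j^*$ satisfy
\[
\E E_j=I/d,\qquad \E F_j=I/d,\qquad \E\rank W_j=1 .
\]
Independently of these and of each other, draw $z_1,\dots,z_d$ uniformly from $\{(1+\mathrm i)/2,\,(1-\mathrm i)/2\}$. Set $R_0=I_A$ and $S_0=I_B$, and define
\[
R_j=(I-z_jE_j)R_{j-1},\qquad S_j=(I-\bar z_jF_j)S_{j-1}.
\]

We first show that every outcome is feasible for Lemma \ref{lem:pack}. Since $2\operatorname{Re}z_j-|z_j|^2=\frac12$, we have $(I-z_jE_j)^*(I-z_jE_j)=I-\frac12E_j$. The resulting sum telescopes:
\[
\frac12\sum_{j=1}^dR_{j-1}^*E_jR_{j-1}=I-R_d^*R_d\le I .
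\]
The same holds with $S$ and $F$ in place of $R$ and $E$. For each nonzero $W_j$, of rank $\rho_j$, write $W_j=y_j^*x_j$, where $x_j$ and $y_j$ map into $\C^{\rho_j}$ and satisfy $x_j^*x_j=E_j$ and $y_j^*y_j=F_j$. Then
\[
X_j=\frac{x_jR_{j-1}}{\sqrt2},\qquad Y_j=\frac{y_jS_{j-1}}{\sqrt2}
\]
satisfy the hypotheses of case 1 of Lemma \ref{lem:pack}. The total rank has expectation $d$, so $\E n\le3$, and
\begin{equation}\label{eq:feasible}
\frac14\,\E\sum_{j=1}^d\|T(S_{j-1}^*W_jR_{j-1})\|^2\le3\mu_m .
\end{equation}
If $m=1$, the total rank is always $d$, and the right side can be replaced by $\mu_1$.

Next we bound the left side from below. The phases satisfy $\E z_j=\frac12$ and $\E z_j^2=0$. For any fixed operator $Z$, it follows that
\[
\E\big[(I-z_jF_j)Z(I-z_jE_j)\big]=Z-\tfrac12(\E F_j)Z-\tfrac12Z(\E E_j)=\Big(1-\frac1d\Big)Z .
\]
The term $F_jZE_j$, which carries the correlation between the two sides, has cancelled. By independence and induction, $\E[S_j^*ZR_j]=(1-1/d)^jZ$. The operator $W_j$ is independent of $(R_{j-1},S_{j-1})$, so Jensen's inequality, applied conditionally on $W_j$, gives
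\[
\E\|T(S_{j-1}^*W_jR_{j-1})\|^2\ge\Big(1-\frac1d\Big)^{2(j-1)}\,\frac1d\sum_aw_a\|T(V_a)\|^2 .
\]
Summing over $j$ and using \eqref{eq:geom}, the left side of \eqref{eq:feasible} is at least $\kappa^{-1}\sum_aw_a\|T(V_a)\|^2$. This proves the inequalities. The statement about domination follows by the separation argument of Proposition \ref{prop:dual}.
\end{proof}

Every operator of rank one is flat, so this gives a dimension-free Birkhoff theorem for the separable cone.

\begin{corollary}\label{cor:sep}
For every $d$, we have $\Gamma(d,1,1)\le\kappa<9.3$. Equivalently, every separable state on $\C^d\otimes\C^d$ with maximally mixed marginals is at most $\kappa$ times a mixture of states
\[
\frac1d\sum_{j=1}^d|e_j\rangle\langle e_j|\otimes|f_j\rangle\langle f_j|,
\]
where $\{e_j\}$ and $\{f_j\}$ are orthonormal bases.
\end{corollary}

\section{Unequal Singular Values Determine the Birkhoff Constant}

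By Theorem \ref{thm:flat}, it remains to find the cost of making Kraus operators flat. Roughly, this is the number of different scales of singular values that can matter at the same time. Throughout this section, $1\le k\le m\le d$ and $b=d/m$.

\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
$\Gamma(d,k,m)\le\min\{\kappa k,\ 2\lceil b\rceil,\ 72+28\ln(kb)\}$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:dual}, we must bound $\beta_k/\mu_m$. Let $\{K_i\}$ be a substochastic family of nonzero operators of rank at most $k$.

\emph{First bound.} Split each $K_i$ into the at most $k$ rank-one terms of its singular value decomposition. This leaves $\sum_iK_i^*K_i$ and $\sum_iK_iK_i^*$ unchanged. The Cauchy--Schwarz inequality and Corollary \ref{cor:sep} give
\begin{equation}\label{eq:rankone}
\beta_k\le k\beta_1\le\kappa k\,\mu_m .
\end{equation}

\emph{Second bound.} By Proposition \ref{prop:GT}, some unitary $U$ has $\beta_k\le2\|T(U)\|^2$. Write $U=\sum_jU\Pi_j$ using $\lceil b\rceil$ orthogonal projectors of rank at most $m$. The Cauchy--Schwarz inequality gives $\|T(U)\|^2\le\lceil b\rceil\mu_m$.

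\emph{Third bound.} Put $s_i=\|K_i\|_\infty$, so that $\sum_is_i^2\le d$. Let $V_i(t)$ be the partial isometry obtained from $K_i$ by replacing the singular values greater than $t$ by $1$, and the others by $0$. Then
\begin{gather*}
K_i=\int_0^{s_i}V_i(t)\,dt,\\
K_i^*K_i=\int_0^{s_i}2t\,V_i(t)^*V_i(t)\,dt,\qquad K_iK_i^*=\int_0^{s_i}2t\,V_i(t)V_i(t)^*\,dt .
\end{gather*}
Set $\varepsilon=1/(k\sqrt b)\le1$. Write $K_i=K_i'+K_i''$, where $K_i'$ is the part of the first integral over $t\ge\varepsilon s_i$. By the Cauchy--Schwarz inequality,
\[
\|T(K_i')\|^2\le\int_{\varepsilon s_i}^{s_i}\frac{dt}{2t}\,\int_0^{s_i}2t\,\|T(V_i(t))\|^2dt .
\]
Each $V_i(t)$ takes finitely many values, so Theorem \ref{thm:flat} applies to the last integral summed over $i$. It gives
\begin{equation}\label{eq:head}
\sum_i\|T(K_i')\|^2\le\tfrac12\ln(1/\varepsilon)\cdot28\,\mu_m\le14\ln(kb)\,\mu_m .
\end{equation}

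The operator $K_i''$ is $K_i$ with its singular values capped at $\varepsilon s_i$. Thus $\{K_i''\}$ is substochastic. Both $\sum_i(K_i'')^*K_i''$ and $\sum_iK_i''(K_i'')^*$ have trace at most $k\varepsilon^2d=m/k$. Let $Q$ and $Q'$ be their respective spectral projectors for eigenvalues greater than $1/k$. Each has rank at most $m$. Decompose
\[
K_i''=K_i''Q+Q'K_i''(I-Q)+Z_i,\qquad Z_i=(I-Q')K_i''(I-Q).
\]
Proposition \ref{prop:GT}, applied to the map $Z\mapsto T(ZQ)$, gives
\[
\sum_i\|T(K_i''Q)\|^2\le2\max_U\|T(UQ)\|^2\le2\mu_m .
\]
Applied to $Z\mapsto T(Q'Z)$ and the family $\{K_i''(I-Q)\}$, it gives the same bound for the second term, because $Q'U=U(U^*Q'U)$. Finally, $\{\sqrt k\,Z_i\}$ is substochastic with ranks at most $k$. By \eqref{eq:rankone},
\[
\sum_i\|T(Z_i)\|^2\le\beta_k/k\le\kappa\mu_m .
\]
Combining these three bounds with \eqref{eq:head} by the triangle inequality,
\[
\sqrt{\beta_k/\mu_m}\le\sqrt{14\ln(kb)}+2\sqrt2+\sqrt\kappa\le\sqrt{14\ln(kb)}+6 .
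\]
The claim follows from $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\subsection{Lower Bounds}

We now construct channels whose Kraus operators are direct sums of $L$ flat pieces, with singular values on $L$ different scales. The operator $P$ will reward adding the pieces coherently. The channel then scores of order $L^2$, while any rotated pinching scores $O(L)$. To prevent a pinching from profiting by combining several Kraus operators, we place the pieces at random. The next lemma records what we need, and is proved in the appendix.

\begin{lemma}\label{lem:random}
There is a universal constant $C\ge1$ with the following property. For all integers $1\le r\le D\le N$, there are isometries $U_i,W_i:\C^r\to\C^D$, for $1\le i\le N$, such that the following hold with $K_i=r^{-1/2}U_iW_i^*$.
\begin{enumerate}
\item[(a)] For all unit vectors $x\in\C^D$ and $y\in\C^r$,
\[
\sum_i|\langle x,U_iy\rangle|^2\le\frac{CN}{D},\qquad\sum_i|\langle x,W_iy\rangle|^2\le\frac{CN}{D}.
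\]
\item[(b)] For every operator $V$ on $\C^D$, the vector $(\langle K_i,V\rangle)_i\in\C^N$ is a sum $v+w$ with
\[
\|v\|_1\le\frac{C}{\sqrt r}\|V\|_1,\qquad\|w\|_2\le\frac{C\sqrt N}{D}\|V\|_1 .
\]
\end{enumerate}
\end{lemma}

Note that $\|K_i\|_2=1$ and $\|K_i\|_1=\sqrt r$. Averaging (a) over an orthonormal basis of vectors $y$ also gives
\begin{equation}\label{eq:marginals}
\sum_iK_i^*K_i=\frac1r\sum_iW_iW_i^*\le\frac{CN}{D}I,\qquad\sum_iK_iK_i^*\le\frac{CN}{D}I .
\end{equation}

\begin{proposition}\label{prop:levels}
Let $1\le r_l\le D_l\le N$ be integers, for $1\le l\le L$, such that
\[
\sum_lr_l\le k,\qquad\sum_lD_l\le d,\qquad mN\le D_l^2\quad\text{for all }l .
\]
Suppose that any two of the numbers $\lambda_l=\sqrt{r_l/D_l}$ differ by a factor of at least $\sqrt2$. Then $\Gamma(d,k,m)\ge cL$ for a universal constant $c>0$.
\end{proposition}

\begin{proof}
Choose mutually orthogonal subspaces of $\C^d$ of dimensions $D_l$, with projectors $Q_l$. On the $l$th subspace, take the operators $K_{l,i}$ given by Lemma \ref{lem:random} for $(r_l,D_l,N)$. Define
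\[
T(Z)=\sum_lD_l^{-1/2}\big(\langle K_{l,i},Z\rangle\big)_{i=1}^N,\qquad G_i=\sum_l\sqrt{\frac{D_l}{CN}}\,K_{l,i}.
\]
The $G_i$ have rank at most $k$, and they are substochastic by \eqref{eq:marginals}. The $i$th coordinate of $T(G_i)$ is $L/\sqrt{CN}$. Therefore
\begin{equation}\label{eq:betalow}
\beta_k\ge L^2/C .
\end{equation}

Now let $V$ be a partial isometry of rank at most $m$, and put $p_l=\|Q_lVQ_l\|_1/D_l$. Write $T(V)=\sum_lu_l$, where $u_l=D_l^{-1/2}(\langle K_{l,i},V\rangle)_i$. Since $\|V\|_\infty\le1$, we have $\|u_l\|_\infty\le\lambda_l$. Lemma \ref{lem:random}(b), applied to $Q_lVQ_l$, splits $u_l$ into two vectors. In each coordinate, reassign the whole entry of $u_l$ to whichever of the two has the larger modulus there. This at most doubles their norms, and gives $u_l=v_l+w_l$ with
\[
\|v_l\|_\infty\le\lambda_l,\qquad\|v_l\|_1\le\frac{2Cp_l}{\lambda_l},\qquad\|w_l\|_2\le2Cp_l\sqrt{N/D_l}.
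\]
Because the scales are separated,
\[
\Big\|\sum_lv_l\Big\|_2^2\le2\sum_l\|v_l\|_1\sum_{l':\,\lambda_{l'}\le\lambda_l}\|v_{l'}\|_\infty\le\frac{4C}{1-2^{-1/2}}\sum_lp_l\le14C\sum_lp_l .
\]
For the other part, the assumption $mN\le D_l^2$ gives
\[
\sum_l\frac{p_lN}{D_l}\le\frac1m\sum_l\|Q_lVQ_l\|_1\le\frac{\|V\|_1}{m}\le1 .
\]
Hence $\|\sum_lw_l\|_2^2\le4C^2\sum_lp_l$ by the Cauchy--Schwarz inequality. With $C'=28C+8C^2$, we have shown that
\begin{equation}\label{eq:price}
\|T(V)\|^2\le C'\sum_l\frac{\|Q_lVQ_l\|_1}{D_l}.
\end{equation}

For a rotated pinching with Kraus operators $U\Pi_j$, each $l$ satisfies
\[
\sum_j\|Q_lU\Pi_jQ_l\|_1\le\sum_j\|Q_lU\Pi_j\|_2\,\|\Pi_jQ_l\|_2\le D_l .
\]
Summing \eqref{eq:price} over $j$ therefore gives $\mu_m\le C'L$. The result follows from \eqref{eq:betalow} and Proposition \ref{prop:dual}.
\end{proof}

The scales $\lambda_l$ can be separated in two ways: by varying the ranks $r_l$, or by varying the dimensions $D_l$. We use both to match Proposition \ref{prop:upper}.

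\begin{theorem}\label{thm:main}
There are universal constants $c_1,c_2>0$ such that, for all $1\le k\le m\le d$ and with $b=d/m$,
\[
c_1\min\{k,\,b,\,\ln(2kb)\}\le\Gamma(d,k,m)\le c_2\min\{k,\,b,\,\ln(2kb)\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{prop:upper}. For the lower bound, we apply Proposition \ref{prop:levels} twice.

First let $L=L_1:=\min\{\lfloor\log_2(k+1)\rfloor,\lfloor b\rfloor\}\ge1$, and take
\[
r_l=2^{l-1},\qquad D_l=N=m .
\]
Then $\sum_lr_l=2^L-1\le k\le m$ and $\sum_lD_l=Lm\le d$, and $mN=D_l^2$.

Next let $L=L_2:=\min\{k,\lfloor\log_4b\rfloor\}$. If $L\ge1$, take
\[
r_l=1,\qquad D_l=2^{L+l-2}m,\qquad N=D_L=4^{L-1}m .
\]
Then $\sum_lr_l=L\le k$ and $\sum_lD_l<2N\le d$, and $mN=D_1^2$.

In both cases, consecutive $\lambda_l$ differ by a factor of $\sqrt2$. Thus $\Gamma(d,k,m)\ge c\max\{L_1,L_2\}$. Put $x=\min\{k,b\}$. We have $2L_1\ge\min\{x,\ln2k\}$ and $2(L_2+1)\ge\min\{x,\ln b\}$. Adding these gives
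\[
\min\{x,\ln(2kb)\}\le2L_1+2L_2+2\le6\max\{L_1,L_2\},
\]
which proves the lower bound.
\end{proof}

The order of $\Gamma$ is symmetric in the Schmidt number $k$ and in $b$, which is essentially the least number of measurement outcomes. It has no other dependence on the dimension. In particular, larger blocks cannot bring the loss below order $\ln2k$ until they reach size about $d/\ln2k$. Setting $m=k$ answers the question in the introduction.

\begin{corollary}\label{cor:entropy}
For $1\le k\le d$,
\[
\sup_{P\ne0}\Big[-\ln\mu_k-H^{\Ent_k,\uparrow}_{\min}(A|B)_P\Big]=\ln\min\{k,\ d/k,\ \ln2d\}+O(1),
\]
where the $O(1)$ term is bounded by a universal constant. Along a sequence of pairs $(d,k)$, this gap is bounded if and only if $\min\{k,d/k\}$ is bounded.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} and Proposition \ref{prop:dual} with $kb=d$. For the last claim, note that $\ln2d\ge\ln(2\min\{k,d/k\})$.
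\end{proof}

\begin{remark}
On $n$ copies of a fixed system, the gap is at most $\ln n+O(1)$, uniformly in $P$ and in the choice of cone $\Ent_{k_n}$. Restricting to rotated pinchings therefore changes no regularized rate, with or without smoothing.
\end{remark}

\section{The Restricted Min-Entropy Without Unitality}

We now turn to the ordinary cone-restricted min-entropy \eqref{eq:gamma}. Dropping unitality has two opposite effects. Rounding becomes easier, because only the input side is constrained. On the other hand, Proposition \ref{prop:GT} no longer applies, so large blocks stop helping. The outcome depends only on the Schmidt number.

\begin{theorem}\label{thm:onesided}
There is a universal constant $c>0$ such that, for all $1\le k\le m\le d$,
\[
c\ln2k\le\Gamma'(d,k,m)\le12\lceil\log_2(k+1)\rceil .
\]
Moreover, $\Gamma'(d,1,1)\le2/(1-e^{-2})<2.32$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take a channel with Kraus operators $K_i$ of rank at most $k$, and put $L=\lceil\log_2(k+1)\rceil$. Order the singular values of a Kraus operator $K$ as $s_1\ge s_2\ge\cdots$. Split $K$ into $L$ pieces, the $l$th of which contains the singular values with indices in $[2^{l-1},2^l)$. This piece has norm $s_{2^{l-1}}$ and rank at most $\min\{2^{l-1},k\}$. Monotonicity of the singular values gives
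\[
\sum_l2^{l-1}s_{2^{l-1}}^2\le2\|K\|_2^2 .
\]
List the nonzero pieces of all the $K_i$ as $\sqrt{w_a}\,M_a$, with $\|M_a\|_\infty=1$. Then
\[
\sum_aw_aM_a^*M_a=I,\qquad\sum_aw_a\le d,\qquad\sum_aw_a\rank M_a\le2d,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pieces}
\sum_i\|T(K_i)\|^2\le L\sum_aw_a\|T(M_a)\|^2 .
\end{equation}

Draw independent operators $W_1,\dots,W_d$, each equal to $M_a$ with probability $w_a/d$ and to $0$ otherwise. Set $R_0=I$ and $R_j=(I-W_j^*W_j)R_{j-1}$. Since $(I-W_j^*W_j)^2\le I-W_j^*W_j$, telescoping gives
\[
\sum_jR_{j-1}^*W_j^*W_jR_{j-1}\le I .
\]
For $W_j\ne0$, write $W_jR_{j-1}=Y_j^*X_j$, where $Y_j^*$ is an isometry from $\C^{\rank W_j}$ onto the range of $W_j$. Case 2 of Lemma \ref{lem:pack} applies. The expected total rank is at most $2d$, so $\E n\le5$.

We also have $\E R_j=(1-1/d)^jI$. Jensen's inequality and \eqref{eq:geom} now give
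\[
\frac{1-e^{-2}}2\sum_aw_a\|T(M_a)\|^2\le\E\sum_j\|T(W_jR_{j-1})\|^2\le5\nu_k .
\]
With \eqref{eq:pieces}, this yields $\gamma_k\le12L\nu_k\le12L\nu_m$. For $k=1$, we have $L=1$ and the total rank is always $d$, so the factor $5$ can be omitted.

\emph{Lower bound.} Let $L$ be the largest integer with $L2^{L-1}\le k$. Then $k<(L+1)2^L\le4^L$, so $L\ge\frac13\ln2k$. Put $D=N=\lfloor d/L\rfloor$ and $r_l=2^{l-1}$ for $1\le l\le L$. These satisfy $r_l\le D$ and $\sum_lr_l\le k$.

Choose mutually orthogonal subspaces $A_l\subseteq A$ of dimension $D$, and mutually orthogonal subspaces $B_l\subseteq B$ of dimension $r_l$. Take the isometries $W_{l,i}:B_l\to A_l$ from Lemma \ref{lem:random}, and define
\[
K_{l,i}=r_l^{-1/2}W_{l,i}^*,\qquad T(Z)=\sum_l\big(\langle K_{l,i},Z\rangle\big)_{i=1}^N,\qquad G_i=C^{-1/2}\sum_lK_{l,i}.
\]
The $G_i$ have rank at most $k$, and $\sum_iG_i^*G_i\le I$ by \eqref{eq:marginals}. The $i$th coordinate of $T(G_i)$ is $L/\sqrt C$, so $\gamma_k\ge DL^2/C$.

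Let $V$ be a partial isometry of rank $\rho$. Its block from $A_l$ to $B_l$ has trace norm at most $\min\{\rho,r_l\}$. Applying Lemma \ref{lem:random}(a) to the singular value decomposition of each block gives
\[
\|T(V)\|\le\sqrt C\sum_l\frac{\min\{\rho,r_l\}}{\sqrt{r_l}}\le\frac{2\sqrt{C\rho}}{1-2^{-1/2}}\le7\sqrt{C\rho}.
\]
The Kraus operators of a measure-and-rotate channel are partial isometries whose ranks sum to $d$. Hence $\nu_m\le49Cd\le98CDL$. Proposition \ref{prop:dual} gives $\Gamma'(d,k,m)\ge L/(98C^2)$.
\end{proof}

The case $k=m=d$ concerns the standard conditional min-entropy. In its variational formula, restricting the channel to a projective measurement followed by an outcome-dependent unitary costs $\ln\ln2d+O(1)$ in the worst case.

\begin{remark}
The upper bound for $k=1$ does not use the dimension of $B$. Given an ensemble $\{p_x,\rho_x\}$ on $\C^d$, choose $T$ so that $\|T(K)\|^2=\sum_xp_x\langle x|K\rho_xK^*|x\rangle$. The proof then shows that some measurement in an orthonormal basis attains at least the fraction $(1-e^{-2})/2>0.43$ of the optimal guessing probability.
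\end{remark}

\section{Conclusion}

We have determined, up to universal constants, how well projective measurements and unitaries approximate the channels behind the two min-entropies of an entanglement rank cone. For bistochastic channels, the loss is $\min\{k,d/k,\ln2d\}$ when the block size equals the Schmidt number, and it is bounded only near the two ends of the family of cones. Without unitality it is $\ln2k$. In the bistochastic case, overlap between Kraus operators can always be removed at constant cost, so the loss comes from the spread of their singular values.

Three questions remain. We have not determined the sharp constants, and the value of $\sup_d\Gamma(d,1,1)$ would be the separable counterpart of the constant $2$ in the little Grothendieck inequality. Our lower bounds are probabilistic, and explicit channels attaining them would be of interest. Finally, the rounding scheme relies on a low-rank Kraus representation, so it does not address the cone of operators with positive partial transpose.

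\section{Appendix}

\subsection{Random Isometries}

\begin{proof}[Proof of Lemma \ref{lem:random}]
Choose all the $U_i$ and $W_i$ independently from the Haar measure. We use two standard facts.

First, the unit sphere of $\C^D$ has a $\frac14$-net with at most $9^{2D}$ points. The norm of a sesquilinear map into a normed space is at most twice its maximum on a product of two such nets. It is therefore enough to control at most $9^{4D}\le e^{9D}$ pairs of vectors.

Second, if $\phi$ is a uniformly random unit vector in $\C^D$ and $\Pi$ is a projector of rank $r$, then
\begin{equation}\label{eq:moments}
\E\|\Pi\phi\|^{2q}=\frac{(r)_q}{(D)_q},\qquad\text{where }(r)_q=r(r+1)\cdots(r+q-1).
\end{equation}

\emph{Part (a).} Fix unit vectors $x$ and $y$. The variables $\zeta_i=D|\langle x,W_iy\rangle|^2$ are independent. By \eqref{eq:moments}, $\E\zeta_i^q\le q!$, so $\E e^{\zeta_i/2}\le2$. Thus
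\[
\Pr\Big[\sum_i\zeta_i>24N\Big]\le2^Ne^{-12N}\le e^{-11N}.
\]
The same holds for the $U_i$. Since $N\ge D$, a union bound over the nets shows that (a) holds with constant $96$, except with probability at most $2e^{-2}$.

\emph{Part (b).} Fix unit vectors $x,y\in\C^D$, and put
\[
\eta_i=D\,|\langle U_iW_i^*x,y\rangle|=D\sqrt r\,\big|\langle K_i,|y\rangle\langle x|\rangle\big| .
\]
These variables are independent and identically distributed, and we write $\eta$ for any one of them. Applying \eqref{eq:moments} first to $U_i$ and then to $W_i$ gives
\[
\E\eta^{2q}=D^{2q}\,\frac{q!}{(D)_q}\,\frac{(r)_q}{(D)_q}\le\big(q(r+q)\big)^q .
\]
By Markov's inequality, $\eta\le e\sqrt{q(r+q)}$ except with probability $e^{-2q}$.

Let $\psi=\min\{\eta^2/r,\eta\}$. The last bound on $\eta$ implies $\psi\le15q$, as one sees by using the first entry of the minimum if $q\le r$ and the second if $q>r$. So $\Pr[\psi>15q]\le e^{-2q}$ for all integers $q\ge1$, and
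\[
\E\big[(\psi+\psi^2)e^{\psi/15}\big]\le C_0
\]
for a universal constant $C_0$.

Put $M=N/D\ge1$ and $\chi=\min\{\eta^2/(Mr),\eta\}$, and define $\chi_i$ from $\eta_i$ in the same way. Then $\chi\le\psi$. Also $\eta^2/r\le\psi+\psi^2$, so $\chi\le(\psi+\psi^2)/M$. Using $e^t\le1+te^t$, we obtain
\[
\E e^{\chi/15}\le1+\frac{C_0}{15M},\qquad\text{and hence}\qquad\E\exp\Big(\frac1{15}\sum_{i=1}^N\chi_i\Big)\le e^{C_0D/15}.
\]
With $C_1=C_0+165$, it follows that $\sum_i\chi_i\le C_1D$ except with probability $e^{-11D}$. On this event,
\[
\sum_{i:\,\eta_i\ge Mr}\eta_i\le C_1D,\qquad\sum_{i:\,\eta_i<Mr}\eta_i^2\le C_1DMr=C_1Nr .
\]
Equip $\C^N$ with the norm
\[
\|u\|_*=\min_{u=v+w}\Big(\sqrt r\,\|v\|_1+\frac D{\sqrt N}\|w\|_2\Big).
\]
Dividing the $\eta_i$ by $D\sqrt r$, we see that the vector $(\langle K_i,|y\rangle\langle x|\rangle)_i$ has norm at most $C_1+\sqrt{C_1}\le2C_1$. By the net argument, the bound $4C_1$ holds for all unit $x$ and $y$, except with probability $e^{-2}$. The singular value decomposition then gives
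\[
\big\|(\langle K_i,V\rangle)_i\big\|_*\le4C_1\|V\|_1\qquad\text{for every }V,
\]
which is (b).

The total failure probability is at most $3e^{-2}<1$, so some choice of isometries satisfies both parts with $C=4C_1$.
\end{proof}

\end{document}
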